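# A Power Law for the Driver Nodes of Equal-Weight Spatial Swarm Signaling Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine up to a polylogarithmic factor the number of driver nodes, that is, independent inputs, needed for exact controllability of a spatial swarm. We consider $N$ agents placed independently according to a probability density in dimension $d=2$ or $3$. The positions are fixed, and every agent listens with equal weights to its $k$ nearest neighbors. For every sufficiently large fixed $k$, with probability tending to one as $N\to\infty$, the fraction of driver nodes lies between $ck^{1-d}$ and $k^{1-d}(\log k)^C$. The exponential law obtained from degree distributions is therefore replaced by a power law whose exponent is set by the dimension.

*Keywords:* network controllability; swarm signaling networks; driver nodes; nearest-neighbor graphs; rank of random matrices

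## 1. Introduction

A basic question in network control is how many independent signals are needed to steer a system between arbitrary states. Liu *et al.* [1] showed that for generic link weights this number is given by a maximum matching. Yuan *et al.* [2] showed that for prescribed weights it is the largest geometric multiplicity of an eigenvalue. The two notions are called structural and exact controllability.

Komareji and Bouffanais [3] raised the question for Swarm Signaling Networks (SSNs), in which each agent follows its $k$ nearest neighbors in space. They predicted that the fraction $n_D$ of driver nodes decays exponentially in $k$. They also noted that the binary weights of an SSN fall outside the structural theory, and reported numerical agreement between the structural and exact values. Sun *et al.* [4] corrected the prediction to $n_D\approx e^{-k}$ and extended it to link failures and bi-modal out-degrees. Both derivations use only degree distributions, so they leave open the behavior of the spatial network with its actual weights.

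For sparse random graphs without geometry, the rank is well understood. Costello and Vu [5] proved that at logarithmic degree, above a threshold, only isolated vertices lower it. Bordenave *et al.* [6] obtained formulas for locally tree-like graphs. For random geometric graphs, Nyberg *et al.* [7] and Dettmann and Knight [8] traced peaks in the spectrum to *twins*, nodes with identical neighborhoods. Schaefer and Drossel [9] recently studied these peaks numerically. Counting twins gives lower bounds on multiplicities. We know of no matching upper bound for nearest-neighbor graphs in dimension at least two. The difficulty is that the matrix entries are strongly dependent: moving one agent can change its row, its column, and order $k$ other rows.

This paper has three aims, all for $d\in\{2,3\}$, independent positions and large $k$. First, we show that twins force $n_D\ge ck^{1-d}$. Second, we prove that deleting the agents with an exceptionally close neighbor leaves an almost invertible matrix. This is the main work. Third, we deduce that the twin bound is sharp up to a power of $\log k$, over all eigenvalues simultaneously.

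Our row-exposure arguments descend from Komlós [10]. We also use the rescaling of vectors due to Barthe [11] and Forster [12]. The idea of combining rescaling with small pairwise intersections to bound a rank comes from Barak *et al.* [13] and Dvir *et al.* [14].

## 2. Controllability and driver nodes

### 2.1 Spatial SSNs

Let $N$ agents have independent positions with a common probability density on $\mathbb R^d$. Put $\mathbf A_{ij}=1$ if $j$ is one of the $k$ nearest neighbors of $i$, and $\mathbf A_{ij}=0$ otherwise. The controlled consensus dynamics is

$$\dot{\mathbf x}(t)=(\mathbf A-k\mathbf I)\mathbf x(t)+\mathbf B\mathbf u(t).\tag{2.1}$$

### 2.2 Driver nodes

The number $N_D$ of driver nodes is the least number of columns of a matrix $\mathbf B$ for which Eq. (2.1) is controllable, and $n_D=N_D/N$. As in [1, 2], one input may be connected to several agents. By [2],

$$N_D=\max_{\lambda\in\mathbb C}\dim\ker(\mathbf A-\lambda\mathbf I).\tag{2.2}$$

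Note that $N_D$ is unchanged if the state matrix is replaced by $\mathbf A$ or $\mathbf A^T$.

## 3. The Poisson model

Throughout, $d\in\{2,3\}$, $k$ is sufficiently large, and $c,C$ denote positive absolute constants that may change from line to line. We write $|E|$ for volume or cardinality, and $\sigma$ for the uniform probability measure on the unit sphere. Let

$$\operatorname{Sh}(y,t)=\{a:\ \big||a-y|-1\big|\le t\}.$$

Let $P$ be a Poisson process on $\mathbb R^d$ of intensity $\kappa=k/|B(0,1)|$, and write $\#E=|P\cap E|$. Put $K=k+1$. Let $R(y)$ be the distance from $y$ to the $K$-th nearest point of $P$, counting $y$ itself if $y\in P$. Define

$$\psi(y,a)=|y-a|-R(y).$$

For a fixed $\lambda\in\mathbb C$, the matrix corresponding to $\mathbf A-\lambda\mathbf I$ is

$$M(x,a)=\mathbf 1[\psi(x,a)\le0]-(\lambda+1)\mathbf 1[x=a],\qquad x,a\in P.$$

We work in the cube $\mathcal Q=[0,10k^d)^d$ with the parameters

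$$L=10\lceil(\log k)^2\rceil,\quad \rho=L^{-720},\quad \eta=\rho^{10},\quad \zeta=\rho^{50},\quad h=\rho^{500},\quad \Delta=h^{-2},\quad r_*=\Delta^3/k.$$

The exponents are not optimized. A point of $P$ is *crowded* if another point lies within distance $r_*$ of it, and *retained* otherwise.

For $X,Y\subset\mathcal Q$, consider the submatrix of $M$ whose rows are the retained points of $X$ and whose columns are the retained points of $Y$. Neighborhoods are always computed in all of $P$. We denote the right kernel of this submatrix by $V(X,Y)$ and its left kernel by $W(X,Y)$, and put

$$\nu(X)=\dim V(X,X)=\dim W(X,X).$$

Vectors are extended by zero. The support of a space is the union of the supports of its vectors. A *grid set* is a union of cubes of the grid $h\mathbb Z^d$ inside $\mathcal Q$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $k$, uniformly in $\lambda$ and in the deterministic data. Polynomially many such events hold simultaneously w.o.p.

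## 4. SSNs with $k$ nearest neighbors

### 4.1 Fraction of driver nodes

**Theorem 4.1.** *There are absolute constants $c,C,k_0>0$ with the following property. Consider the equal-weight SSN of Section 2.1 with $d\in\{2,3\}$, any fixed density, and fixed $k\ge k_0$. Then, with probability tending to one as $N\to\infty$,*

$$\frac{c}{k^{d-1}}\le n_D\le\frac{(\log k)^C}{k^{d-1}}.\tag{4.1}$$

Thus $n_D=k^{-1+o(1)}$ in the plane and $n_D=k^{-2+o(1)}$ in space. The lower bound comes from the eigenvalue $-1$ of $\mathbf A$, which a matching calculation does not detect.

### 4.2 The network without its crowded agents

**Theorem 4.2.** *Let $d\in\{2,3\}$. For every fixed $\lambda\in\mathbb C$, w.o.p. $\nu(\mathcal Q)\le k$.*

The cube $\mathcal Q$ contains order $k^{d^2+1}$ agents, and on average a fraction at most $k^{1-d}(\log k)^C$ of them are crowded. The kernel that remains after their deletion is therefore negligible compared with Eq. (4.1).

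Theorems 4.1 and 4.2 are proved in Appendix D from the results of the next section.

## 5. Growing an SSN block by block

### 5.1 Supports of kernel vectors

Put $r_0=1/100$. The first result rules out locally sparse kernel vectors.

**Theorem 5.1.** *Let $G=B(g,r_0)\subset\mathcal Q$. W.o.p., every vector in $V(G,\mathcal Q\setminus G)$ or in $W(\mathcal Q\setminus G,G)$ whose support meets $\operatorname{Sh}(g,r_0/4)$ has at least $k/L^{30}$ support points in $\operatorname{Sh}(g,r_0/2)$.*

The second says that the left kernel and the bulk of the right kernel cannot face each other at unit distance.

**Theorem 5.2.** *There is an event $\mathcal G$ of overwhelming probability such that, for all grid sets $X,Y$ and all $g\in\mathcal Q$, the probability that $\mathcal G$ holds and the following statement fails is at most $\exp(-h^{-4})$.*

*There is a subspace $V'\subset V(X,Y)$ of codimension at most $C\rho k$ such that at most $\rho k$ points $x\in B(g,10)\cap\operatorname{supp}W(X,Y)$ satisfy*

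$$|\operatorname{supp}V'\cap\operatorname{Sh}(x,2h)|\ge\rho kh.\tag{5.1}$$

Both proofs are in Appendix B.

### 5.2 Adding one block

A *block* is a cube of the grid $10\mathbb Z^d$ inside $\mathcal Q$. A *partial block* is the part of a block within distance $j/10$ of one of its faces, where $1\le j\le100$ is an integer.

**Theorem 5.3.** *Let $\Omega$ be a grid set and $\Lambda$ a partial block disjoint from it. Put $X=\Omega\cup\Lambda$. W.o.p., $\nu(X)\le\nu(\Omega)+Ck/L^{60}$. If $\Lambda$ is a block, then w.o.p.*

$$\nu(X)\le\nu(\Omega)+\frac{Ck}{L^{60}}-c\min\big\{\dim V(X,X)|_\Lambda,\ \dim W(X,X)|_\Lambda\big\},\tag{5.2}$$

*where $|_\Lambda$ denotes restriction of vectors to $\Lambda$.*

Eq. (5.2) is a contraction provided that no nonzero kernel vector vanishes on the newest block. The next result supplies this property.

**Theorem 5.4.** *Let $\Omega$ be a grid set, $g$ a point and $u$ a unit vector. Suppose that $B(g,1/10)\subset\mathcal Q\setminus\Omega$ and that $B(g+u,2r_0)$ is at distance at least $1+r_0$ from $\Omega$. Let $G^+$ be the smallest grid set containing $G=B(g,r_0)$. W.o.p., if $\nu(\Omega)\le k/L^{58}$, then all vectors in $V(\Omega\cup G^+,\Omega)$ and in $W(\Omega,\Omega\cup G^+)$ vanish on $\operatorname{Sh}(g,r_0/4)$.*

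Theorems 5.3 and 5.4 are proved in Appendix C.

## 6. Conclusion

We have shown that, for large $k$ and independent fixed positions in two or three dimensions, an equal-weight nearest-neighbor swarm needs a fraction $k^{1-d+o(1)}$ of driver nodes. Up to a logarithmic power, close pairs of agents account for the whole cost.

The theorem is asymptotic in $k$ and gives no numerical estimate for small neighborhoods. If every input must act on a single agent, the lower bound remains valid, but our upper bound does not apply. That variant, the removal of the logarithmic factor, and the effect of link failures are not settled here.

## Appendix A

This appendix collects auxiliary estimates. All locations lie within a fixed distance of $\mathcal Q$. For a point $b$, the symbol $\psi_b(y)$ stands for either $\psi(y,b)$ (*column type*) or $\psi(b,y)$ (*row type*). Both are $2$-Lipschitz in $y$. We use the multivariate Mecke formula [15]:

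$$\mathbb E\sum_{y_1,\dots,y_j\in P\text{ distinct}}F(y_1,\dots,y_j,P)=\kappa^j\,\mathbb E\int F(y_1,\dots,y_j,P\cup\{y_1,\dots,y_j\})\,dy.$$

**Lemma A.1.** *W.o.p. the following hold.*

*(a) $\big|\#E-\kappa|E|\big|\le(L\kappa|E|)^{1/2}+L$ for every set $E$ formed by intersections and differences from at most four balls or rectangular boxes of diameter at most $50$.*

*(b) $|R(y)-1|\le Lk^{-1/2}$ and $|R(y)-R(y')|\le L(|y-y'|/k)^{1/2}+L^2/k$ for all $y,y'$.*

*(c) Every shell $\operatorname{Sh}(b,2Lk^{-1/2})$ contains at most $CL$ points that have another point within distance $2r_*$. Every ball of radius $20$ contains at most $k^{2/3}$ such points.*

*Proof.* For (a), approximate $E$ from inside and outside, to volume $1/k$, by members of a family of polynomial size. Then apply Chernoff's bound.

The first bound in (b) follows from (a). Balls of equal radius close to $1$ about $y$ and $y'$ have counts differing by at most $C(Lk|y-y'|)^{1/2}+2L$. An annulus of radius close to $1$ and width $t$ contains at least $ckt-CL$ points. This gives the second bound.

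For (c), the expected number of pairs within distance $2r_*$ with a member in a fixed, slightly enlarged shell is $O(Lk^{3/2}r_*^d)=o(1)$. By the Mecke formula, w.o.p. no shell in a polynomial net meets $L$ disjoint such pairs. Take a maximal disjoint family. The remaining points in question are $2r_*$-separated, and each lies within $2r_*$ of a point of the family. Hence there are at most $CL$ of them. Finally, $O(\sqrt k)$ shells cover a ball of radius $20$. ∎

By (b),

$$|R(y)-R(y')|\le2t/L\qquad\text{if }|y-y'|\le t\text{ and }t\ge L^4/k.\tag{A.1}$$

In particular, along a ray from $b$, either type of $\psi_b$ increases by $(1+o(1))t$ over every length $t\ge L^4/k$.

**Lemma A.2.** *Assume the conclusions of Lemma A.1. Let $L^4/k\le\delta\le k^{-1/2}$, and let all functions $\psi_b$ have the same type.*

*(a) If $r=|y-y'|\le1/2$, then $\{b:|\psi_b(y)|,|\psi_b(y')|\le\delta\}$ has volume at most $CL\delta^2/\max(r,\delta)$.*

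*(b) If $r=|b-b'|>0$, then the directions of the rays from $b$ that contain a point $y$ with $|\psi_b(y)|,|\psi_{b'}(y)|\le\delta$ have measure at most $C(\delta/r+Lk^{-1/2})^{1/2}$.*

*Proof.* (a) Integration along rays from $y$ gives the bound $C\delta$, which suffices for $r\le L\delta$. Let $r>L\delta$. The affine function $|b-y|^2-|b-y'|^2$ is within $C\delta$ of $R(y)^2-R(y')^2$ or of $0$, according to the type. So $b$ lies in a slab of width $C\delta/r$ normal to $y-y'$. By Eq. (A.1), this slab is within $O(1/L)$ of the midpoint of $y$ and $y'$. Consider the half-lines in the slab that leave the axis through $y,y'$ at a right angle. Where $|b-y|$ is close to $1$, it grows along them at rate at least $1/2$. Each therefore contributes length at most $C\delta$.

(b) We may assume $r\le3$. Write $y=b+s\theta$, so that $|y-b'|^2=s^2+r^2-2s\langle\theta,b'-b\rangle$. For the row type this confines $\langle\theta,b'-b\rangle$ to an interval of length $C\delta$. For the column type it gives $\langle\theta,b'-b\rangle=r^2/(2s)+O(\delta)$, with $s=1+O(Lk^{-1/2})$. A slab of width $t$ has $\sigma$-measure at most $C\sqrt t$. ∎

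The next lemma counts points in sets that themselves depend on $P$. Let $\mathcal R(\delta)=\{(y,a):|\psi(y,a)|\le\delta\}$.

**Lemma A.3.** *Let $\Psi$ be a fixed measurable rule that assigns to each relation a subset of the $20$-neighborhood of $\mathcal Q$, and is increasing under inclusion. For $L/k\le\delta\le k^{-1/2}$, w.o.p.*

$$\#\Psi(\mathcal R(\delta))\le2\kappa|\Psi(\mathcal R(C\delta))|+2L.$$

*This also holds simultaneously for a family of such rules indexed by one or two points of $P$.*

*Proof.* For $j=0,1,2$, let $\mathcal R_j(P)$ consist of the pairs $(y,a)$ with $\big|\#\bar B(y,|y-a|)-K\big|\le C_1k\delta+jL$. By Lemma A.1, for suitable constants, w.o.p. $\mathcal R(\delta)\subset\mathcal R_0$ and $\mathcal R_2\subset\mathcal R(C\delta)$.

Let $Z=\#\Psi(\mathcal R_0)$ and $I_j=1+\kappa|\Psi(\mathcal R_j)|$. If $P'$ is obtained by adding $L$ points, then $\mathcal R_0(P')\subset\mathcal R_1(P)\subset\mathcal R_2(P')$. The Mecke formula gives

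$$\mathbb E\frac{Z(Z-1)\cdots(Z-L+1)}{I_2^L}\le\mathbb E\frac{(I_1-1)^L}{I_1^L}\le1.$$

Thus $\mathbb P(Z\ge2I_2+L)\le2^{-L}$. For the last assertion, apply the Mecke formula to the indexing points. This costs a polynomial factor and changes every count by at most two. ∎

**Lemma A.4.** *Let $\delta=\Delta/k$. W.o.p., for each $b\in P$ and either type, at most $C\Delta$ points $x\in P$ satisfy $|\psi_b(x)|\le\delta$. If $b,b'$ are retained, and either $b\ne b'$ or the types differ, at most $CL$ points satisfy both $|\psi_b(x)|\le\delta$ and $|\psi_{b'}(x)|\le\delta$.*

*Proof.* The first assertion follows from Lemma A.3 and Eq. (A.1). For the second, it suffices to show that the directions from $b$ in which both conditions can hold, with $C\delta$ in place of $\delta$, have measure $O(1/\Delta)$. For equal types this is Lemma A.2(b), because $\delta/r_*=\Delta^{-2}$.

Now let $b$ have row type and $b'$ column type. Round $b$, $b'$ and $R(b)$ to a grid of mesh $k^{-2}$, and fix the rounded values by a union bound. Put $y_\theta=b+R(b)\theta$. A relevant direction belongs to the set $\Theta$ of those $\theta$ for which $B(y_\theta,|y_\theta-b'|)$ has radius $1+O(Lk^{-1/2})$ and contains $K+O(\Delta)$ points.

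Suppose that $\theta_1,\dots,\theta_L$ are $k^{-1/50}$-separated. Since $|2\theta_j-\theta_i|^2=1+2|\theta_i-\theta_j|^2$, the $j$-th ball contains a ball of radius $ck^{-1/25}$, near $b+2\theta_j$, that meets none of the others. These small balls have independent Poisson counts of mean at least $ck^{22/25}$. Conditioning on all other points gives

$$\mathbb P(\theta_1,\dots,\theta_L\in\Theta)\le(C\Delta k^{-11/25})^L\le k^{-2L/5}.$$

On the other hand, if $\sigma(\Theta)\ge k^{-1/100}$, then $L$ random directions are separated and lie in $\Theta$ with probability at least $(k^{-1/100}/2)^L$. Hence $\sigma(\Theta)<k^{-1/100}$ w.o.p. ∎

We shall use the density of the sum of two independent uniform points on spheres of radii $s,s'$ about the origin. At distance $r\in(|s-s'|,s+s')$ it equals

$$q(r,s,s')=c_d\,(rss')^{2-d}\big[((s+s')^2-r^2)(r^2-(s-s')^2)\big]^{(d-3)/2}.\tag{A.2}$$

**Lemma A.5.** *W.o.p. the following holds for all $S,T\subset P$. Suppose that $S$ lies in a cube of side $1/10$, that $|S|\ge\zeta k$, and that $|T\cap\operatorname{Sh}(x,2h)|\ge\zeta kh$ for all $x\in S$. Assign to each $x\in S$ an annulus about $x$ of width $\eta\Delta/k$ inside $\operatorname{Sh}(x,2Lk^{-1/2})$. Then one of these annuli meets $T$.*

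*Proof.* Suppose not. Put $n=kh$ and $\xi=n^{-1/d}$. By Lemma A.1(a), a maximal $\xi$-separated subset $S_0\subset S$ has between $c\zeta n$ and $Cn$ points. Halve the widths of its annuli and round their centers and radii to mesh $k^{-2}$. There are at most $k^{Cn}$ resulting families $(A_x)_{x\in S_0}$. Define

$$f=\frac1n\sum_{x\in S_0}\frac{\mathbf 1_{A_x}}{|A_x|},\qquad \bar f=\frac1n\sum_{x\in S_0}\frac{\mathbf 1_{\operatorname{Sh}(x,3h)}}{|\operatorname{Sh}(x,3h)|}.$$

Separation gives $\bar f\le C$. Expand $\|f-\bar f\|_2^2$ over pairs of centers at distance $r$.

- The diagonal contributes $O(k/(n\eta\Delta))=O(h/\eta)$.
- For $0<r<\sqrt h$, discard the negative terms. Each positive inner product is $O(1/r)$. For the thin annuli this follows from Eq. (A.2) and $Lk^{-1/2}=o(\xi)$. The thick shells intersect inside a central slab of width $Ch/r$. These pairs contribute $O(\sqrt h)$.
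- For $r\ge\sqrt h$, all four inner products equal $q(r,1,1)(1+O(h))$. These pairs contribute $O(h)$.

Therefore $\|f-\bar f\|_1\le Ch^{1/4}$. Let $U$ be the complement of the thin annuli. Since $f=0$ on $U$, we get $\int_U\bar f\le Ch^{1/4}=o(\zeta^2)$. But $T\subset U$, so $\sum_{a\in P\cap U}\bar f(a)\ge c\zeta^2k$. For a fixed family, Chernoff's bound gives this event probability at most $e^{-c\zeta^2k}$. As $n\log k=o(\zeta^2k)$, a union bound finishes the proof. ∎

The next lemma is a form of the rescaling in [11, 12].

**Lemma A.6.** *Let $(u_\alpha)$ be a finite family of complex vectors in which every subfamily $F$ has rank at least $\rho|F|$. There is an inner product for which the normalized vectors satisfy $\sum_\beta|\langle\hat u_\alpha,\hat u_\beta\rangle|^2\le2/\rho$ for every $\alpha$.*

*Proof.* Work in the span, and put $H(t)=\sum e^{t_\alpha}u_\alpha u_\alpha^*$ for $t\ge0$. The greedy algorithm finds a basis of total $t$-weight

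$$\int_0^\infty\operatorname{rank}\{u_\alpha:t_\alpha>s\}\,ds\ge\rho\sum t_\alpha.$$

By the Cauchy–Binet formula, $\log\det H(t)-\frac\rho2\sum t_\alpha$ therefore attains its minimum on $t\ge0$. There all partial derivatives are nonnegative. So the vectors $z_\alpha=e^{t_\alpha/2}H^{-1/2}u_\alpha$ satisfy $|z_\alpha|^2\ge\rho/2$. The claim follows from $\sum z_\alpha z_\alpha^*=I$. ∎

**Lemma A.7.** *Let $\Lambda$ be a partial block, $Y\subset\Lambda$ a measurable set, and $0<\beta<1$. Put $\Gamma=\{x\in\Lambda:\sigma\{\theta:x+\theta\in Y\}\ge\beta\}$. Then $|\Gamma|-|Y|\ge-C\beta^{1/3}$. If $\Lambda$ is a block, then*

$$|\Gamma|-|Y|\ge c\min(|Y|,|\Lambda\setminus\Gamma|)-C\beta^{1/3}.$$

*Proof.* Let $\pi$ be the measure $dx\,d\sigma(\theta)$ on the pairs $(x,x+\theta)\in\Lambda^2$. We first construct a measure $\mu$ on such pairs whose two marginals are Lebesgue measure on $\Lambda$. For a partial block, cut a side of length $10$ into unit intervals and match consecutive intervals in pairs.

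For the block $[0,10]^d$, start from the average over all domino tilings of its unit cubes. Every domino occurs in some tiling. Hence the pairs $(x,x+e_1)$ and their reverses have weight at least $c$ for all $x\in\Lambda_0=[0,9]\times[0,10]^{d-1}$. Add a small constant $c_1$ times the restrictions of $\pi$ to $\Lambda_0^2$ and to $(\Lambda_0+e_1)^2$. This adds $c_1(\gamma(x)+\gamma(x-e_1))$ to each marginal, where $\gamma(x)=\mathbf 1_{\Lambda_0}(x)\sigma\{\theta:x+\theta\in\Lambda_0\}$. Compensate by subtracting $c_1\gamma(x)$ from the weights of $(x,x+e_1)$ and its reverse. The resulting measure satisfies $\mu\ge c_1\pi$.

Put $\phi=\beta^{1/3}$. Form $\mu'$ by replacing each coordinate step $\pm e_i$ by a uniform direction within angle $\phi$ of it. The first marginal is unchanged. The second changes by $O(\phi)$ in total variation, because the weights are bounded mixtures of indicators of boxes. The density of $\mu'$ with respect to $dx\,d\sigma$ is $O(\phi^{-2})$, so $\mu'((\Lambda\setminus\Gamma)\times Y)\le C\phi$. Consequently,

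$$|\Gamma|-|Y|\ge\mu'(\Gamma\times(\Lambda\setminus Y))-C\phi.$$

This proves the first claim. For a block, it also gives

$$\varepsilon:=\pi\{(x,y):\mathbf 1_\Gamma(x)\ne\mathbf 1_Y(y)\}\le C(|\Gamma|-|Y|+C\phi).$$

Taking two unit steps and using $q(r,1,1)\ge c$, we find that the integral of $|\mathbf 1_Y(y)-\mathbf 1_Y(y')|$ over $y,y'\in[1,9]^d$ with $|y-y'|\le1$ is $O(\varepsilon)$. By chaining through overlapping small cubes, $\mathbf 1_Y$ is within $C\varepsilon$ of a constant $a\in\{0,1\}$ in $L^1([1,9]^d)$.

Let $o$ be the center of $\Lambda$. For $s\ge4$, each point of $B(o,s+\frac12)\cap\Lambda$ has a fraction at least $c$ of its unit sphere in $B(o,s)\cap\Lambda$. So the estimate passes alternately to $\mathbf 1_\Gamma$ and $\mathbf 1_Y$ on growing balls. After boundedly many steps, both functions are within $C\varepsilon$ of $a$ in $L^1(\Lambda)$. Thus $\min(|Y|,|\Lambda\setminus\Gamma|)\le C\varepsilon$. ∎

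## Appendix B

Both proofs use the following observation. Let $H$ be a ball or cube of diameter at most $1/5$. On the event of Lemma A.1, the neighborhood ball of every $y\in H$ contains $H$. Hence $R$ restricted to $H$ is determined by $P\setminus H$ and $\#H$. Given these data, the points in $H$ are independent and uniform.

### Proof of Theorem 5.1

Use the column type for right kernel vectors and the row type for left kernel vectors. In either case,

$$\sum_bv_b\mathbf 1[\psi_b(x)\le0]=0\qquad\text{for all retained }x\in G.$$

Suppose that $v$ is a counterexample, and put $T_s=\operatorname{supp}v\cap\operatorname{Sh}(g,s)$. As $s$ runs from $r_0/4$ to $r_0/2$ in steps of $2/L$, the size of $T_s$ cannot double at every step. Choose $s$ such that $T=T_{s+2/L}$ satisfies $|T|\le2|T_s|$. Put $\tau=|T|$, so that $1\le\tau<k/L^{30}$.

On $G'=B(g,s+1/L)$, the support points outside $T$ contribute a constant $v_0$. Thus

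$$f(y)=v_0+\sum_{b\in T}v_b\mathbf 1[\psi_b(y)\le0]$$

vanishes at all retained points of $G'$.

*Step 1: $f$ is nonzero on a large set.* Put $\delta=L^{10}/k$. Let $\omega_b(b')$ be the measure of the directions $\theta$ with $b+\theta\in G$ whose ray from $b$ contains a point where $|\psi_b|,|\psi_{b'}|\le30\delta$.

Choose a zero $y_\theta$ of $\psi_b$ on each ray. If $\theta$ is counted in $\omega_b(b')$, then $|\psi_{b'}(y_\theta)|\le C\delta$. Lemma A.2(a) gives

$$\int\omega_b(b')^2\,db'\le\iint\frac{CL\delta^2}{\max(|\theta-\theta'|,\delta)}\,d\sigma(\theta)\,d\sigma(\theta')\le CL^2\delta^2.$$

The same holds with any constant in place of $30$. By Lemma A.3, applied for dyadic $t$, w.o.p.

$$|\{b'\in P:\omega_b(b')\ge t\}|\le CkL^2\delta^2t^{-2}+2L\qquad(b\in P,\ t\ge k^{-2}).$$

For distinct retained $b,b'$, Lemma A.2(b) gives $\omega_b(b')\le L^{-5}$. Integrating the smaller of $\tau$ and the last bound over $t\le L^{-5}$, we obtain

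$$\sum_{b'\in T\setminus\{b\}}\omega_b(b')\le CL\delta\sqrt{\tau k}+CL^{-4}\le CL^{-4}.$$

For $b\in T_s$, the directions with $b+\theta\in B(g,s+1/(2L))$ have measure at least $cL^{-2}$. At least half of this measure is therefore counted in none of the $\omega_b(b')$, $b'\in T\setminus\{b\}$.

On such a ray, $|\psi_{b'}|>30\delta$ for all other $b'\in T$ throughout the segment from $y_\theta-10\delta\theta$ to $y_\theta+10\delta\theta$. By Eq. (A.1), $f$ is constant on each of the two intervals $y_\theta\pm[2\delta,10\delta]\theta$, and the two values differ by $v_b\ne0$. Intervals belonging to different $b$ are disjoint. Hence $f\neq0$ on a subset of $G'$ of volume at least $c\tau L^8/k$ on which $\delta\le\min_{b\in T}|\psi_b|\le20\delta$.

*Step 2: the union bound.* Condition on $P\setminus G$ and on $\#G$, which is of order $k$. Fix $s$ and $T$. For the column type, the functions $\psi_b$ are now determined on $G$. For the row type, also fix the radii $R(b)$, $b\in T$, rounded to mesh $k^{-2}$. For given $\tau$ there are at most $k^{C\tau}$ choices. Denote the resulting functions by $\tilde\psi_b$, and put

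$$U=\{y\in G':\delta/2\le\min_{b\in T}|\tilde\psi_b(y)|\le21\delta\},\qquad\Phi(y)=\big(1,(\mathbf 1[\tilde\psi_b(y)\le0])_{b\in T}\big).$$

Rounding changes no signs on $U$. Select at most $\tau+1$ retained points in $U$ whose $\Phi$-values span those of all retained points in $U$. Select also the crowded points in $U$, of which there are at most $CL\tau$ by Lemma A.1(c). There are at most $k^{CL\tau}$ choices of indices for these two sets.

Given the selected positions, let $U'$ be the part of $U$ on which $\Phi$ lies outside the span. By Step 1, $|U'|\ge c\tau L^8/k$. Yet all the unselected points, at least $ck$ in number, avoid $U'$. The total probability is at most

$$\sum_{\tau\ge1}\exp(CL\tau\log k-c\tau L^8),$$

which decays faster than every power of $k$. ∎

### Proof of Theorem 5.2

Let $\mathcal G$ be the event on which the conclusions of Lemmas A.1, A.4 and A.5 hold. Put $\delta=\Delta/k$ and $m=h^{-4}$.

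*Step 1: choice of $V'$.* For each retained $b\in B(g,12)$, introduce three labeled functionals on $V(X,Y)$. The label $(b,0)$ evaluates a vector at $b$. The labels $(b,1)$ and $(b,2)$ evaluate it at the $K$-th and the $(K+1)$-th nearest point to $b$, respectively.

Let $F$ be a largest set of labels whose functionals have rank at most $\rho|F|$, and let $V'$ be their common kernel. Its codimension is at most $C\rho k$. By maximality, the remaining functionals $u_\alpha$, restricted to $V'$, satisfy the hypothesis of Lemma A.6. Use the inner product of that lemma, and put $T=\operatorname{supp}V'$.

The *energy* of a set of remaining labels is $\sum_{\alpha\ne\beta}|\langle\hat u_\alpha,\hat u_\beta\rangle|^2$, summed over the set. Write its Gram matrix as $I+E$. Each independent linear relation gives an eigenvalue $-1$ of $E$, so

$$\text{size}-\text{rank}\le\text{energy}.\tag{B.1}$$

For $x\in P$, let $\mathcal C(x)$ consist of the remaining labels of the following kinds:

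$$(b,0)\text{ with }|\psi(x,b)|\le\delta,\qquad(b,1)\text{ with }0<\psi(b,x)\le\delta,\qquad(b,2)\text{ with }-\delta\le\psi(b,x)\le0.$$

By Lemma A.4, one label lies in at most $C\Delta$ of these sets, and two labels lie together in at most $CL$. The sum of their energies is therefore at most $CLk/\rho$.

*Step 2: usable points.* Call $x\in B(g,10)\cap\operatorname{supp}W(X,Y)$ *usable* if:

1. no other point lies within $2r_*$ of $x$;
2. $\mathcal C(x)$ has energy at most $\rho^{-4}$;
3. some cube of the grid $\eta\mathbb Z^d$ contains, for every integer $j\in[-1/\eta,1/\eta)$, a point $a\in T$ with $j\eta\delta\le\psi(x,a)<(j+1)\eta\delta$.

Suppose that $\mathcal G$ holds and the conclusion fails for this $V'$. If $x$ satisfies Eq. (5.1), some $\eta$-cube contains at least $c\rho\eta^3kh\ge\zeta kh$ points of $T\cap\operatorname{Sh}(x,2h)$. Apply Lemma A.5 to each $\eta$-cube and each $j$. It shows that condition 3 fails for at most $C\eta^{-4}\zeta k=o(\rho k)$ such $x$. Conditions 1 and 2 also exclude only $o(\rho k)$ points.

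Hence some cube $H$ of the grid $\frac1{10}\mathbb Z^d$ contains at least $c\rho k$ usable points. There are boundedly many candidates for $H$. Fix one, and let $\mathcal B$ be this event intersected with $\mathcal G$.

Order the points of $H$ randomly as $x_1,x_2,\dots$. Let $\mathcal E$ be the event that $\mathcal G$ holds and:

- $x_1,\dots,x_m$ are usable;
- no $b\in P$ satisfies $|\psi(b,x_i)|\le\delta$ for two indices $i\le m$;
- the sets $\mathcal C(x_i)$, $i\le m$, are disjoint, and their union has energy at most $m\rho^{-4}+1$.

On $\mathcal B$, a random $m$-tuple of usable points of $H$ violates the second condition, or disjointness, with probability $O(m^2\Delta^2/(\rho^2k))=o(1)$. The expected energy between different sets is $O(m^2\Delta^2/(\rho^3k))=o(1)$. Therefore

$$\mathbb P(\mathcal E)\ge(c\rho)^m\,\mathbb P(\mathcal B).\tag{B.2}$$

*Step 3: exposure.* Subdivide the $h$-grid into equal cubic cells of side between $\delta/200$ and $\delta/100$. Reveal all points except $x_1,\dots,x_m$, together with the cells of these $m$ points. Then reveal their positions in order.

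On $\mathcal E$, moving these points within their cells changes neither which labeled points index the rows nor which index the columns. Moreover, the row of $x_j$ depends only on its own position. These two properties are determined by the initial information, and we restrict to them.

Let $U_j$ be the span of all values that the rows other than that of $x_j$ can take, given the information available just before $x_j$ is revealed. Let $p_j$ be the conditional probability that the row of $x_j$ lies in $U_j$. On $\mathcal E$ it does lie there, since $x_j\in\operatorname{supp}W(X,Y)$.

We claim that, on $\mathcal E$, $p_j\le\rho^5$ for at least $m/2$ indices. The claim gives $\mathbb P(\mathcal E)\le2^m\rho^{5m/2}$. With Eq. (B.2), we get $\mathbb P(\mathcal B)\le(C\rho^{3/2})^m$, which proves the theorem.

*Step 4: few linear relations.* Fix a configuration in $\mathcal E$. Let $\mathcal A_j$ be the set of labels $(b,0)$ in $\mathcal C(x_j)$. For $0\le j\le m$, let $\Sigma_j\subset(V')^*$ be spanned by:

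- the evaluations at $x_1,\dots,x_m$;
- all functionals with labels $(b,1)$ or $(b,2)$ in $\bigcup_{i\le m}\mathcal C(x_i)$;
- all functionals with labels in $\bigcup_{j<i\le m}\mathcal A_i$.

We check that every vector of $U_j$, viewed as a functional on $V'$, lies in $\Sigma_j$. The actual rows vanish on $V'$. Moving $x_i$ changes its own row only at points $b$ with $|\psi(x_i,b)|\le\delta$. The row of any other point $b$ is affected by at most one $x_i$. If $x_i$ enters its neighborhood, the $K$-th nearest point leaves. If $x_i$ leaves, the $(K+1)$-th enters. Here we use that both of these points are within $CL/k$ of the boundary sphere, while the other moving points stay at distance at least $\delta/2$ from it. All these changes are covered by the generators of $\Sigma_j$.

Define

$$n_j=\dim\Big\{z\in\mathbb C^{\mathcal A_j}:\sum z_\alpha u_\alpha\in\Sigma_j\Big\}=|\mathcal A_j|-\dim\Sigma_{j-1}+\dim\Sigma_j.$$

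Telescoping and Eq. (B.1) give $\sum_jn_j\le m+m\rho^{-4}+1$. So $n_j\le3\rho^{-4}$ for at least half of the indices.

*Step 5: bounding $p_j$.* Let $\theta$ be the direction from $x_j$ to one of the points in condition 3. Let $a$ be any of those points, and let $y$ lie in the cell of $x_j$. By Lemma A.1(b),

$$\psi(y,a)=\psi(x_j,a)-\langle y-x_j,\theta\rangle+O(\eta\delta).$$

Suppose that the row of $x_j$ lies in $U_j$ at positions $y_0,\dots,y_l$ whose $\theta$-coordinates increase by at least $C_1\eta\delta$ at each step, where $C_1$ is a large constant. Condition 3 provides $a_1,\dots,a_l\in T$ such that $\psi(y_r,a_i)\le0$ exactly when $r\ge i$. The differences between the rows at $y_1,\dots,y_l$ and the row at $y_0$ are thus linearly independent on the coordinates of $\mathcal A_j$. They belong to $U_j$, so $l\le n_j$.

The set of such positions is therefore covered by $n_j+1$ slabs of width $C\eta\delta$. Hence $p_j\le C(n_j+1)\eta$, which is at most $\rho^5$ when $n_j\le3\rho^{-4}$. This proves the claim. ∎

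## Appendix C

### Proof of Theorem 5.3

Put $\beta=\rho^{1/4}$, so that $\beta^{1/3}=L^{-60}$. For a grid set $Y\subset\Lambda$, let $V_Y=V(X,\Omega\cup Y)$. This is the subspace of $V(X,X)$ vanishing on $\Lambda\setminus Y$. Choose $Y$ to maximize $\dim V_Y-\beta\kappa|Y|$. Comparison with $Y=\Lambda$ gives

$$\dim V_Y\ge\nu(X)-C\beta k.\tag{C.1}$$

There are at most $\exp(Ch^{-3})$ choices of $Y$. So w.o.p. Theorem 5.2 applies to all pairs $(X,\Omega\cup Y)$, with $g$ the center of $\Lambda$. Let $V'\subset V_Y$ be the subspace it provides.

Let $Y_0$ be the union of the $h$-cubes of $Y$ containing fewer than $\beta\kappa h^d/2$ points of $\operatorname{supp}V'$, and put $Y_1=Y\setminus Y_0$. Then

$$\dim V_Y-C\rho k-\tfrac12\beta\kappa|Y_0|\le\dim V_{Y_1}\le\dim V_Y-\beta\kappa|Y_0|,$$

where the second inequality is maximality. Hence $|Y_0|\le C\rho/\beta\le\beta$.

Define $\Gamma$ from $Y_1$ as in Lemma A.7. The sets $Y$, $\Gamma$ and $\Lambda\setminus\Gamma$ range over $\exp(Ch^{-3})$ deterministic possibilities. By Chernoff's bound and Lemma A.1(c), w.o.p. each contains $\kappa$ times its volume in retained points, up to an error $O(k^{2/3})$.

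For $x\in\Gamma$, the unit sphere about $x$ meets at least $c\beta h^{1-d}$ cubes of $Y_1$. So $\operatorname{Sh}(x,2h)$ contains at least $c\beta^2kh\ge\rho kh$ points of $\operatorname{supp}V'$. By Theorem 5.2, all but $\rho k$ retained points of $\Gamma$ lie outside $\operatorname{supp}W(X,\Omega\cup Y)$.

These rows occur in no linear dependence, so deleting them raises the dimension of the right kernel by their number. Next delete the other rows in $\Lambda$, and then the columns in $Y$. Using Eq. (C.1), we get

$$\nu(\Omega)\ge\nu(X)+\kappa(|\Gamma|-|Y_1|)-C\beta k.$$

Moreover, Eq. (C.1) and the inclusion $W(X,X)\subset W(X,\Omega\cup Y)$ give

$$\dim V(X,X)|_\Lambda\le\kappa|Y_1|+C\beta k,\qquad\dim W(X,X)|_\Lambda\le\kappa|\Lambda\setminus\Gamma|+C\beta k.$$

Both assertions now follow from Lemma A.7. ∎

### Proof of Theorem 5.4

Suppose that $\nu(\Omega)\le k/L^{58}$ and that a vector $v$ violates the conclusion. By Theorem 5.1, its support has at least $k/L^{30}$ points in $\operatorname{Sh}(g,r_0/2)$.

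**Left kernel.** Apply Theorem 5.2 to $(\Omega,\Omega\cup G^+)$. The dimension of $V(\Omega,\Omega\cup G^+)$ is at least the number of retained points in $G^+$. Restriction to $G^+$ has kernel $V(\Omega,\Omega)$. Hence $\operatorname{supp}V'$ misses at most $2k/L^{58}$ points of $P\cap G$.

For each $x\in\operatorname{Sh}(g,r_0/2)$, the shell $\operatorname{Sh}(x,2h)$ contains at least $ckh$ points of $P\cap G$. Each missing point lies in at most $Ckh$ such shells with $x\in P$. So all but $Ck/L^{58}$ of these points $x\in P$ satisfy Eq. (5.1). In particular, more than $\rho k$ points of $\operatorname{supp}v$ do, which contradicts Theorem 5.2.

**Right kernel.** Here we use points near $g+u$. They influence the rows in $G$ but not the rows in $\Omega$.

*Step 1: sensitive rows.* Put $\delta=L^5/k$. For $b\in\operatorname{Sh}(g,r_0/2)$, the set $\{y\in G:-\delta\le\psi(y,b)\le0\}$ has volume at least $c\delta$ by Eq. (A.1). By the observation opening Appendix B, Chernoff's bound and Lemma A.1(c), w.o.p. it contains at least $cL^5$ retained points for every such $b\in P$. Each $x$ belongs to at most $CL^5$ of these sets.

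Call a retained $x\in G$ *sensitive* if one of its $L^6$ farthest neighbors lies in $\operatorname{supp}v$. Double counting gives at least $ck/L^{30}$ sensitive points.

*Step 2: small boxes.* Take $u$ as the vertical direction. Tile space by a grid of boxes of height $s$ and horizontal side $\sqrt s/10$, where $s$ is chosen so that each box has expected count $\mu=L^{20}$. Note that $ks^{3/2}\ge cL^{20}$. Color the boxes by their integer coordinates modulo $100$. In each color, list the boxes contained in $B(g+u,2r_0)$ in order of nondecreasing height.

For $x\in G$, let $Q(x)$ be the box containing $x+(R(x)-3s)u$. It lies inside $B(x,R(x)-s)$. The closed ball $\bar B(x,R(x))$ meets no box more than five layers above $Q(x)$. In the layer of $Q(x)$, it extends at most $3\sqrt s$ horizontally from its axis. It therefore meets no later box of the same color.

Suppose that $Q(x)=Q(x')$. Eq. (A.1) gives $|x-x'|\le C\sqrt s$, and then Lemma A.1(b) gives $|R(x)-R(x')|\le s$. So the heights of $x$ and $x'$ differ by at most $2s$. By Lemma A.1(a), at most $C\mu$ points share one box $Q(x)$. Hence, in some color, at least $ck/L^{50}$ boxes are of the form $Q(x)$ with $x$ sensitive.

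*Step 3: exposure.* Fix a color, with boxes $Q_1,Q_2,\dots$. Reveal all points outside these boxes, and then reveal the boxes in order. Let $P_j$ be the configuration known after step $j$.

A retained point of $\Omega\cup G$ is *settled* at step $j$ if its neighborhood ball, computed in $P_j$, meets no later box. Its row is then final. Let $V_j$ be the space of vectors on the retained points of $\Omega$ that are annihilated by all settled rows. These spaces decrease and contain $v$. By Lemma A.1(b), all rows in $\Omega$ are settled at step $0$, so $\dim V_0\le\nu(\Omega)$.

Call step $j$ a *drop* if $V_j\ne V_{j-1}$. Call it a *near drop* if $\#Q_j\le\mu+L^{14}$ and, for some $1\le i\le L^6$, adding any $i$ points to $Q_j$ would make it a drop.

If $Q_j=Q(x)$ with $x$ sensitive, then step $j$ is a near drop. Indeed, adding $i$ points to $Q_j$ expels the $i$ farthest neighbors of $x$ and leaves $x$ settled. Choose $i$ so that exactly one point $b\in\operatorname{supp}v$ is expelled. The new row takes the value $-v_b\ne0$ on $v\in V_{j-1}$. The bound on $\#Q_j$ holds by Lemma A.1(a).

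Let $p_j$ and $p'_j$ be the conditional probabilities of a drop and of a near drop, given the past. Adding $i$ uniform points to a Poisson process of mean $\mu$ changes its law by the density $n(n-1)\cdots(n-i+1)/\mu^i$, where $n$ is the final count. For $i\le L^6$ and $n\le\mu+2L^{14}$, this is at most $e^2$. Hence $p'_j\le e^2L^6p_j$.

The exponentials of the partial sums of $\mathbf 1[\text{near drop at }j]-2p'_j$ and of $p_j/2-\mathbf 1[\text{drop at }j]$ are supermartingales. By Markov's inequality, w.o.p., in every color,

$$\text{number of near drops}\le CL^6(\text{number of drops}+L).$$

There are at most $\nu(\Omega)\le k/L^{58}$ drops, and hence at most $Ck/L^{52}$ near drops. This contradicts the lower bound $ck/L^{50}$ from Step 2. ∎

## Appendix D

### Proof of Theorem 4.2

Order the blocks of $\mathcal Q$ as $\Lambda_1,\Lambda_2,\dots$ along a snake path, so that consecutive blocks share a face. Put $\Omega_0=\emptyset$ and $\Omega_j=\Lambda_1\cup\dots\cup\Lambda_j$. We use Theorems 5.3 and 5.4 only for polynomially many deterministic choices, so w.o.p. all the instances hold together.

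We prove by induction that $\nu(\Omega_j)\le C_2k/L^{60}$ for a large constant $C_2$. Assume this for all indices up to $j$. We first show that no nonzero vector in $V(\Omega_{j+1},\Omega_{j+1})$ or $W(\Omega_{j+1},\Omega_{j+1})$ vanishes on $\Lambda_{j+1}$.

Suppose that $v$ does, and let $\Lambda_i$, $i\le j$, be the last block meeting its support. Cut $\Lambda_i$ into slices of thickness $1/10$, parallel to its common face with $\Lambda_{i+1}$ and ordered toward that face. Let $z$ be a support point in the last slice meeting the support. Let $\Omega$ consist of $\Omega_{i-1}$ and the slices up to and including that one. By Theorem 5.3,

$$\nu(\Omega)\le\nu(\Omega_{i-1})+Ck/L^{60}\le k/L^{58}.$$

Take $u=(\pm1,\dots,\pm1)/\sqrt d$, pointing toward $\Lambda_{i+1}$ in the slicing coordinate and from $z$ toward the middle of the block in the other coordinates. For $t=1,2$, the point $z+tu$ lies in the box $(\Lambda_i\cup\Lambda_{i+1})\setminus\Omega$, at distance at least $t/\sqrt3-1/10$ from its boundary. These distances exceed $0.47$ and $1.05$, respectively. This step uses $d\le3$.

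Choose $g$ in a fixed fine lattice, within $r_0/4$ of $z+u$. Then $\Omega,g,u$ satisfy the hypotheses of Theorem 5.4. Since $G^+\subset\Omega_{j+1}$, the vector $v$ belongs to one of the two spaces in that theorem. But $z\in\operatorname{Sh}(g,r_0/4)$ and $v_z\ne0$, a contradiction.

Both restricted dimensions in Eq. (5.2) therefore equal $\nu(\Omega_{j+1})$, and

$$(1+c)\,\nu(\Omega_{j+1})\le\nu(\Omega_j)+Ck/L^{60}.$$

This closes the induction when $C_2\ge C/c$. ∎

### Proof of Theorem 4.1

Fix $k$. A point is among the $k$ nearest neighbors of at most $Ck$ others [16]. So adding or deleting one agent changes $O(k)$ rows, and changes every multiplicity in Eq. (2.2) by $O(k)$. We first consider the SSN formed by the points of $P$ in a growing cube tiled by translates of $\mathcal Q$.

*Upper bound.* Fix $\lambda$. Apart from the rows of agents whose neighborhood ball leaves their tile, the matrix is block diagonal. Its nullity is thus at most the sum over the tiles of three terms: $\nu$ of the tile, the number of crowded agents, and the number of these boundary agents.

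By Theorem 4.2 and the Cauchy–Schwarz inequality, $\mathbb E\nu(\mathcal Q)\le2k$. The expected fraction of crowded agents is at most $kr_*^d=\Delta^{3d}k^{1-d}$. The expected fraction of boundary agents is $O(k^{-d})$. By the ergodic theorem, with probability tending to one, the multiplicity of $\lambda$ is at most a fraction

$$\varepsilon_k=C\Delta^{3d}k^{1-d}$$

of the number of agents.

An eigenvalue exceeding this bound is an algebraic integer whose conjugates all have the same multiplicity. So its degree is at most $1/\varepsilon_k$, and all its conjugates have modulus at most $k$. For fixed $k$ there are finitely many such numbers. The bound therefore holds for all $\lambda$ simultaneously. Since $\Delta$ is a fixed power of $L$, it has the form stated in Eq. (4.1).

*Lower bound.* Let $R_j$ be the distance from a typical agent $x$ to its $j$-th nearest neighbor. The numbers $t_j=kR_j^d$ form a Poisson process of rate one. The three events

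$$t_1\le k^{1-d},\qquad t_k-t_1\le2k,\qquad t_{k+1}-t_k\ge25$$

are independent and hold together with probability at least $ck^{1-d}$. They imply $R_1\le1/k$ and $R_{k+1}-R_k>2/k$. By the triangle inequality, $x$ and its nearest neighbor then have the same $K$ nearest points, themselves included. Their rows in $\mathbf A+\mathbf I$ are equal.

The nullity of $\mathbf A+\mathbf I$ is at least half the number of agents whose row is repeated. The ergodic theorem gives the lower bound.

*General densities.* After rescaling, $N$ uniform points in a cube can be coupled with one of these Poisson samples so that they differ by $o(N)$ points in probability. Both bounds therefore hold for the uniform density.

They also hold for a finite mixture of uniform densities on disjoint cubes. Indeed, all but $o(N)$ agents then have all their neighbors in their own cube, so the multiplicities add up to an error $o(N)$.

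Finally, any density is within $\varepsilon$ in total variation of such a mixture. Under an optimal coupling, with probability tending to one, the samples differ in at most $2\varepsilon N$ agents. This changes $n_D$ by at most $Ck\varepsilon$. Taking $\varepsilon=k^{-d-1}$ completes the proof. ∎
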